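# Coase Meets Kraft: Generic CES Aggregation in Large Production Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Coasian production networks in which heterogeneous tasks are subcontracted in consecutive blocks, each firm has a bounded number of suppliers, and every purchase carries a proportional transaction cost. In-house costs need not be convex. We prove that, for generic supplier-specific transaction costs, the equilibrium price of the final good is asymptotically a CES function of the prices of its sectors, as the work that one firm can do becomes negligible. Spending shares converge to the CES shares. No functional form or productivity distribution is assumed. The elasticity of substitution lies in $(0,1)$, solves a single equation, is independent of in-house costs, and rises with transaction costs. For finite menus of techniques we determine exactly when this aggregation holds. Equal transaction costs are an exceptional case, which we solve asymptotically for sufficiently convex power costs.

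**JEL Classification:** C61, D23, D24, E23, L23

## 1. Introduction

The damage done by a sectoral shock depends on how easily the economy can economize on that sector's output. Quantitative models of production networks summarize this by a constant elasticity of substitution (CES), and their predictions are sensitive to its value (see, e.g., Atalay, 2017; Baqaee and Farhi, 2019a). The functional form and the elasticity are usually primitives. Over long horizons, however, firms respond to shocks by changing their boundaries and their suppliers, and it is unclear why any simple form should survive.

Kikuchi, Nishimura, Stachurski and Zhang (2021), henceforth KNSZ, provide a way to study such responses. Building on Coase (1937), Kikuchi et al. (2018), Fally and Hillberry (2018) and Yu and Zhang (2019), they identify equilibrium prices with the value function of a dynamic program in which transaction costs act as a negative discount rate. Their tasks are identical, so sectoral shocks do not arise. They leave non-convexities largely open, and Yu and Zhang leave heterogeneous costs open.

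With both features present, the Bellman equation becomes a combinatorial problem over trees, and a small shock can rearrange the whole network. We show that its solution nevertheless has a universal form at large scales. Suppose that tasks are traded in consecutive blocks and that a firm has at most $K$ suppliers. A technique $a$ requires $a_i>1$ units from supplier $i$, transaction costs included. Define $\sigma\in(0,1)$ by

$$\max_a\ \sum_{i=1}^K a_i^{\,1-1/\sigma}=1 .$$

Divide the tasks into a fixed number of consecutive sectors, and let $P_i$ be the price of sector $i$ when it is produced on its own. For generic transaction costs, if no single firm can do a significant part of the work, the price of the final good is

$$P=(1+o(1))\Big(\sum_i P_i^{\,1-\sigma}\Big)^{1/(1-\sigma)},$$

and spending shares obey the associated demand system. The error is uniform over in-house cost functions.

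This holds even when every firm has fixed coefficients. Substitution then takes place through reorganization. A sector that becomes expensive is moved closer to the consumer, so that less of it is lost in transactions, while other sectors are pushed upstream.

The genericity condition is that the input requirements of the maximizing techniques are not all powers of one number. For finite menus it is also necessary. The common wedge $1+\tau$ of KNSZ violates it. In that case the formula still holds up to a factor $1+\tau$, and for sufficiently convex power costs we compute the exact correction.

Regarding the economics, the classical foundations of Cobb–Douglas and CES technologies start from particular distributions of techniques, which are either assumed or obtained from extreme value theory (Houthakker, 1955; Levhari, 1968; Jones, 2005; Growiec, 2008, 2013). Baqaee and Farhi (2019b) compute aggregate elasticities in general networks, where they need not be constant. Here there is no distribution, and constancy results from the choice of network.

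Regarding the mathematics, the closest work is in coding theory. With two equal wedges, costless assembly and one task at each terminal firm, our program is alphabetic coding with exponential costs (Hu et al., 1979). The bounds of Campbell (1965) and Baer (2010) then place the price within a factor $(1+\tau)^2$ of a CES index of task costs. For a single technique, the equation for $\sigma$ is the characteristic equation of coding with unequal letter costs (Karp, 1961). For identical tasks and two wedges, Fredman and Knuth (1974) found that closely related recurrences behave differently according to whether the ratio of log wedges is rational; see also Pippenger (1993). These results give either approximation within a fixed factor or asymptotics for identical tasks. Our contribution is asymptotically exact aggregation for arbitrary heterogeneous costs. The new tool is a theorem on merging networks (Theorem A.2).

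Section 2 describes the model and Section 3 states the main results. Section 4 treats power costs and Section 5 concludes. The longer proofs are in the appendix.

## 2. Production Networks with Heterogeneous Tasks

### 2.1. Set Up

Tasks are labeled $1,\dots,n$. A *block* is a possibly empty set of consecutive tasks, and each nonempty block is a tradable good. Fix $K\ge2$. A firm that sells block $I$ splits it into consecutive, possibly empty blocks $I_1,\dots,I_K,A$. It buys $I_1,\dots,I_K$ and performs $A$ in-house.

The firm also chooses a *technique* $a$ from a compact *menu* $\mathscr A\subset(1,\infty]^K$. For each unit sold, it pays for $a_i$ units of $I_i$. The excess $a_i-1$ represents transaction costs, defects or waste. An infinite entry marks a position that must stay empty, with the convention $\infty\cdot0=0$. We assume that some technique has at least two finite entries, and we let $\beta>1$ be the smallest entry of any technique.

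A firm with $k$ nonempty purchases bears the in-house cost $c(A,k)\in[0,\infty]$. We assume only that $c$ is nondecreasing in $A$ (under inclusion) and in $k$, and that

$$0<c(\{j\},0)<\infty\ \text{ for all } j,\qquad g:=c(\emptyset,K)<\infty .$$

Fixed costs, capacity limits and interactions between tasks are all permitted. Under free entry, prices satisfy $P(\emptyset)=0$ and

$$P(I)=\min\Big\{c(A,k)+\sum_{i=1}^K a_iP(I_i)\Big\},\tag{1}$$

where the minimum is over splits and techniques.

The snakes and spiders model of KNSZ has $a_i=1+\tau$ and an in-house cost that adds a function of $|A|$ to a function of $k$. Apart from generalizing these primitives, we make tasks discrete, allow unequal orders and impose $k\le K$.

### 2.2. Solution by Dynamic Programming

A *network* for $I$ is a finite ordered tree of firms. Each firm $u$ has a nonempty block $I_u$, a split and a technique. Its children supply its nonempty purchases, and the root sells $I$. The *quantity* $y_u$ is the product of the requirements $a_i$ along the path from the root to $u$. The cost of the network is $\sum_u y_u\,c(A_u,k_u)$. In an *equilibrium network*, every firm attains the minimum in (1) and hence breaks even.

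**Proposition 2.1.** *Equation (1) has a unique solution $P$ that is positive and finite on nonempty blocks. The price $P(I)$ is the least cost of a network for $I$, and the minimizers are exactly the equilibrium networks. Moreover, $P$ is nondecreasing under inclusion.*

*Proof.* A split with some $I_i=I$ costs at least $\beta P(I)>P(I)$ and can be discarded. The remaining splits determine $P$ by induction on $|I|$. The minimum is attained by compactness, and it is positive and finite by our assumptions.

For any network, telescoping shows that its cost minus $P(I)$ equals the sum of the firms' losses at prices $P$, weighted by $y_u$. These losses are nonnegative, which proves the second claim. Finally, intersecting every block of a network with a sub-block of $I$, and deleting the empty firms, cannot raise its cost. ∎

## 3. Aggregation

### 3.1. The Elasticity

The function $\rho\mapsto\max_{a\in\mathscr A}\sum_i a_i^{-\rho}$ is continuous and strictly decreasing on $(0,\infty)$. It exceeds one near zero and vanishes at infinity. Hence there is a unique $\rho>0$ with

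$$\max_{a\in\mathscr A}\sum_{i=1}^K a_i^{-\rho}=1.\tag{2}$$

Throughout, we write

$$\sigma:=\frac1{1+\rho},\qquad q:=1-\sigma=\frac{\rho}{1+\rho}.$$

A technique is *efficient* if it attains the maximum in (2). Such a technique has at least two finite entries. An *antichain* is a set of firms, none of which is upstream of another.

**Lemma 3.1.** *Every antichain $U$ in a network for $I$ satisfies*

$$\sum_{u\in U}y_u^{-\rho}\le1.\tag{3}$$

*In an equilibrium network, we also have $\sum_{u\in U}y_uP(I_u)\le P(I)$ and*

$$\sum_{u\in U}P(I_u)^q\le\Big(\sum_{u\in U}y_uP(I_u)\Big)^{q}\Big(\sum_{u\in U}y_u^{-\rho}\Big)^{1-q}\le P(I)^q.\tag{4}$$

*Proof.* By (2), the sum of $y^{-\rho}$ over the suppliers of $u$ is at most $y_u^{-\rho}$. Induction gives (3). In equilibrium, $y_uP(I_u)$ is the cost incurred in the subtree rooted at $u$, and these subtrees are disjoint. Since $\rho(1-q)=q$, Hölder's inequality gives (4). ∎

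Inequality (3) is Kraft's inequality for the network, and the passage to (4) is Campbell's argument. In economic terms, (3) says that input quantities lie on or above the unit isoquant of a CES production function with elasticity $\sigma$. The question is whether the market reaches this isoquant.

### 3.2. The Main Result

Two quantities govern the answer. The first depends only on the menu. The logarithms of the finite entries of the efficient techniques generate an additive subgroup of $\mathbb R$. If this group is $h\mathbb Z$ with $h>0$, we call $h$ the *span* of $\mathscr A$. Otherwise the group is dense and the span is $h:=0$.

The second measures how much one firm can matter. The *granularity* of a nonempty block $I$ is

$$\Gamma(I):=\max\Big\{g,\ \max\{P(A): A\subset I \text{ a block},\ c(A,0)\le P(I)\}\Big\}.$$

It bounds both the assembly cost and the market value of anything that a firm could do in-house for at most the price of the whole good. Note that $\Gamma$ is nondecreasing in $I$.

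We require $\Gamma(I)/P(I)$ to be small, much as the central limit theorem requires individual summands to be negligible. For example, suppose that firms can perform only a bounded number of tasks, $g$ is bounded, and single-task costs are bounded away from zero and infinity. Then $\Gamma(I)$ stays bounded while $P(I)\to\infty$ as $|I|\to\infty$.

A partition of $I$ into blocks $S_1,\dots,S_m$ is called a division into *sectors*. In a given network, *spending on sector $i$* is

$$E_i:=\sum_{u:\,I_u\subset S_i}y_u\,c(A_u,k_u).$$

**Theorem 3.2.** *Fix a menu $\mathscr A$ with span $h$, an integer $m$ and $\varepsilon>0$. There is a $\delta>0$ such that the following holds for every $n$, every in-house cost $c$, every nonempty block $I$ with $\Gamma(I)\le\delta P(I)$, and every division of $I$ into $m$ sectors.*

1. *Prices satisfy*
$$e^{-h-\varepsilon}\ \le\ \frac{P(I)}{\big(\sum_{i=1}^m P(S_i)^{1-\sigma}\big)^{1/(1-\sigma)}}\ \le\ e^{h+\varepsilon}.\tag{5}$$

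2. *If $h=0$, then in every equilibrium network and for every $i$,*
$$\left|\frac{E_i}{P(I)}-\frac{P(S_i)^{1-\sigma}}{\sum_{j=1}^m P(S_j)^{1-\sigma}}\right|\le\varepsilon.\tag{6}$$

When $h=0$, the network therefore behaves like one firm that buys whole sectors and combines them with a CES technology. The sector boundaries are arbitrary, and no firm need actually trade any $S_i$.

In particular, let $h=0$ and consider a shock to in-house costs that multiplies each $P(S_i)$ by a fixed $z_i>0$. If granularity is negligible before and after the shock, then the final price is multiplied, in the limit, by

$$\Big(\sum_i \frac{E_i}{P(I)}\,z_i^{1-\sigma}\Big)^{1/(1-\sigma)}.$$

Initial spending shares and $\sigma$ thus determine the effect of a large shock, including all the changes in firm boundaries and supply links that it causes.

The difficulty in the proof is that combining finished sectors by a few transactions loses a constant factor, which does not shrink as the sectors grow. Instead we dismantle the downstream layers of each sector and attach its subnetworks to one tree of efficient techniques. At any given scale, only a small fraction of the subnetworks fit this tree almost exactly. Repeating the attempt over many scales accommodates nearly all of them.

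### 3.3. Additional Results

Zero span is the typical case. For $b\in\mathbb R_+^K$, let $\mathscr A_b:=\{(e^{b_i}a_i)_i: a\in\mathscr A\}$ be the menu obtained by adding a transaction cost at each supplier position.

**Proposition 3.3.** *For every menu $\mathscr A$, the span of $\mathscr A_b$ is zero for all $b$ outside a countable union of hyperplanes. The elasticity $\sigma$ of $\mathscr A_b$ is nondecreasing in each $b_i$, and it increases strictly when all the $b_i$ increase.*

The condition cannot be dropped.

**Proposition 3.4.** *If $\mathscr A$ is finite and $h>0$, there is a sequence of two-sector economies with $\Gamma(I)/P(I)\to0$ along which the ratio in (5) is bounded away from one.*

Hence a finite menu yields exact CES aggregation in the limit, for all in-house costs, if and only if its span is zero.

### 3.4. An Example

Let the menu consist of the single technique $(1+\tau_1,\dots,1+\tau_K)$, with all $\tau_i\in(0,\infty)$. No firm can substitute between the blocks that it buys. The aggregate elasticity $\sigma_0$ solves

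$$\sum_i(1+\tau_i)^{1-1/\sigma_0}=1,$$

and $h=0$ whenever two of the numbers $\log(1+\tau_i)$ have an irrational ratio. Two suppliers with transaction costs of 10 and 20 percent give $h=0$ and $\sigma_0\approx0.16$.

Now keep the wedges and let firms combine their purchases with elasticity $s\in(0,1)$. The techniques are $a_i=(1+\tau_i)z_i^{-s/(1-s)}$, with $z$ in the unit simplex. Hölder's inequality shows that (2) holds when

$$\frac{\sigma}{1-\sigma}=\frac{s}{1-s}+\frac{\sigma_0}{1-\sigma_0},$$

with maximizer $z_i=(1+\tau_i)^{1-1/\sigma_0}$. The condition for $h=0$ is unchanged. Substitution within firms and substitution through reorganization thus add in odds, and the firm-level elasticity understates the aggregate one.

## 4. Application: Power Costs

We now add sectoral heterogeneity to the power cost that KNSZ use for city hierarchies. For $\gamma>1$, let

$$c(A,k)=|A|^{\gamma-1}\sum_{j\in A}w(j/n).\tag{7}$$

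The *cost profile* $w\colon(0,1]\to(0,\infty)$ is bounded away from zero and is a uniform limit of step functions with steps of the form $(x,x']$. Let $P_n(w)$ be the price of the block of all $n$ tasks. We write $\sim$ when a ratio tends to one as $n\to\infty$.

### 4.1. Generic Transaction Costs

**Proposition 4.1.** *Under (7), if $\gamma>1/(1-\sigma)$, then $\Gamma/P_n(w)\to0$. If also $h=0$, there is a constant $\kappa\in(0,\infty)$, depending only on $\mathscr A$ and $\gamma$, such that for every cost profile*

$$P_n(w)\sim\kappa\,\Big(n\int_0^1w(x)^{1-\sigma}dx\Big)^{1/(1-\sigma)}.\tag{8}$$

*If $\gamma<1/(1-\sigma)$, then the ratio in (5) does not tend to one for $w\equiv1$ and two equal sectors.*

Above the threshold, the curvature $\gamma$ of firms' costs affects only the constant in (8). The number $\sigma$ governs both substitution and the growth of cost with the number of tasks.

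With two suppliers and a common wedge, the closed form of KNSZ requires $(1+\tau)^{1/(1-\gamma)}<1/2$. This is exactly the condition $\gamma<1/(1-\sigma)$. Their solution, in which the root performs a fixed fraction of all tasks, therefore lies on the other side of the threshold from ours.

### 4.2. Equal Transaction Costs

Let $\mathscr A=\{(\beta,\dots,\beta)\}$ with $\beta=1+\tau$, as in KNSZ. Then

$$\sigma=\frac{\log\beta}{\log(\beta K)},\qquad h=\log\beta .$$

**Proposition 4.2.** *For this menu and the costs (7) with $\gamma>1/(1-\sigma)$, there is a positive continuous function $\psi$ of period $\log(\beta K)$, depending only on $\beta$, $K$ and $\gamma$, such that for every cost profile*

$$P_n(w)\sim\max_{\lambda>0}\Big\{n\lambda^\sigma\int_0^1w(x)^{1-\sigma}\,\psi\big(\log\lambda-\log w(x)\big)\,dx-\lambda\Big\}.\tag{9}$$

If $\psi$ were constant, (9) would have the form (8). Dispersion in task costs can average it out. Suppose that within each sector, $\log w$ is uniformly distributed modulo $\log(\beta K)$ under the weight $w^{1-\sigma}dx$. Then $\psi$ can be replaced by its mean, and this remains true when each sector's costs are multiplied by any positive constant. The limiting response to such shocks is again exactly CES.

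## 5. Conclusion

In large Coasian networks with generic transaction costs, competitive reorganization produces a CES aggregate technology. Its elasticity is determined by the menu of input requirements, whatever the in-house costs may be.

The result uses three structural restrictions: goods are consecutive blocks of tasks, the number of suppliers is bounded, and the same menu is available for every block. We obtain no useful rate of convergence, so the accuracy of the approximation in shallow networks remains to be studied. Menus that vary by location are also left open, as are optional tasks, which might generate elasticities above one.

## Appendix A

### A.1. A General Merging Theorem

A *slot tree* is an infinite ordered tree of closed intervals, called *slots*, with root $[0,1]$. Each slot $J$ carries an efficient technique $a$ and is divided, from left to right, into children of lengths $a_i^{-\rho}|J|$, one for each finite $a_i$. If the slots are read as firms, the quantity at $J$ is $|J|^{-1/\rho}$.

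Representing trees by interval divisions goes back to Gilbert and Moore (1959) and, for unequal costs, to Mehlhorn (1980). Part (a) below is the estimate behind their constructions.

**Lemma A.1.** *For each $\eta\in(0,1)$ there are a slot tree and constants $r,\pi\in(0,1)$ and $B>1$ with the following properties.*

*(a) Every closed interval $W\subset[0,1]$ of positive length contains a slot of length at least $r|W|$.*

*(b) If $t>0$ and $z$ is uniform on an interval $Z\subset[0,1]$ with $|Z|\ge Bt$, then with probability at least $\pi$ the interval $[z,z+t]$ contains a slot of length at least $(1-\eta)^2e^{-\rho h}t$.*

*Proof.* Consider the group generated by the numbers $\rho\log a_i$, where $a$ is efficient and $a_i<\infty$. It contains a $d>0$ with $e^{-d}\ge(1-\eta)e^{-\rho h}$. Write $d=x-x'$, where $x$ and $x'$ are nonempty finite sums of generators. List the pairs (technique, position) that occur in these sums as $(a^s,i_s)$, with $s$ running through a finite cyclic group.

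Give each slot a state $s$, starting with any state at the root. A slot in state $s$ carries the technique $a^s$. Its child in position $i_s$ has state $s$, and its other children have state $s+1$. There is always at least one other child.

Only finitely many techniques are used, so for some $r>0$ each child has at least $2r$ times the length of its parent. Descend through slots containing the midpoint of $W$ until the length is first at most $|W|/2$. This slot lies in $W$ and has length at least $r|W|$, which proves (a).

For (b), fix in each state one child that advances the state. Starting at any slot, we can go once around the cycle of states using these children, and pause in each state for any number of steps. Hence there is a constant $b_0$ such that every slot $J$ has descendants $J'$ with

$$\log\frac{|J|}{|J'|}=b_0+(N-j)x'+jx=b_0+Nx'+jd\qquad\text{for all integers }0\le j\le N .$$

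Once $Nd\ge x'$, successive progressions overlap, so the gaps between these numbers are eventually at most $d$. Thus there is an $R\ge1$ such that, whenever $0<t'\le|J|/R$, the slot $J$ contains a slot with length in $[e^{-d}t',t']$.

Put $B=1+R/r$. Cover at least half of $Z$ by nonoverlapping cells of length $Bt$ contained in $Z$. By (a), the rightmost part of each cell, of length $Rt/r$, contains a slot of length at least $Rt$. It therefore contains a slot $J'$ with

$$e^{-d}(1-\eta)t\le|J'|\le(1-\eta)t .$$

If $z$ lies at most $\eta t$ to the left of the left endpoint of $J'$, then $z$ belongs to the same cell and $J'\subset[z,z+t]$. So (b) holds with $\pi=\eta/(2B)$. ∎

**Theorem A.2.** *For each menu $\mathscr A$ and $\varepsilon>0$ there is a $C<\infty$ such that, for every in-house cost $c$ and every partition of a block $H$ into any number of nonempty blocks $H_1,\dots,H_N$,*

$$P(H)^q\le\sum_{i=1}^N\Big(e^{h+\varepsilon}P(H_i)+C\,\Gamma(H_i)\Big)^q .$$

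The proof uses random shifts, a familiar device in geometric packing (cf. Hochbaum and Maass, 1985).

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)^{-4/\rho}(e^h+\eta)\le e^{h+\varepsilon}$, and apply Lemma A.1. Let $\theta=\max\{\beta^{-\rho},1/2\}$. Choose, in this order, an integer $M\ge1$, a number $\zeta\in(0,1)$ and an integer $L\ge1$ such that

$$(1-\pi)^Mr^{-1/\rho}\le\eta,\qquad(1-\zeta)^M\ge1-\eta,\qquad B\theta^L\le\zeta .$$

Set $D=ML$. These constants depend only on $\mathscr A$ and $\varepsilon$. Number the $H_i$ from left to right, and fix positive numbers $\mu_i$ that sum to one.

*Step 1: weights.* Let $T_i$ consist of the firms of depth at most $D$ in an equilibrium network for $H_i$. To each firm of depth less than $D$ with $A_u\ne\emptyset$, append a last child whose block is $A_u$. Call this child a *stub*. Since $c(A_u,0)\le P(H_i)$, the block of a stub has price at most $\Gamma(H_i)$.

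The leaves of $T_i$ are stubs or firms of depth $D$, and there are at most $(K+1)^D$ of them. The block of any other node is partitioned, in order, by the blocks of its children.

Give a node $u$ of depth $j$ in $T_i$ the weight

$$\ell_u=\mu_i\big[(1-\eta)y_u^{-\rho}+\eta(K+1)^{-j}\big],$$

omitting the first term for stubs. The root has weight $\mu_i$. By (2), the weights of the children of $u$ sum to at most $\ell_u$. Each of them is at most $\theta\ell_u$.

*Step 2: random frames.* We give each node $u$ of depth $j$ a closed interval $F_u\subset[0,1]$, its *frame*, of length

$$|F_u|=(1-\zeta)^{\lceil j/L\rceil}\ell_u\ \ge\ (1-\eta)\ell_u .$$

The frames of the roots tile $[0,1]$ in order. The frames of the children of $u$ are laid side by side, in order, starting at an offset from the left end of $F_u$. If $L$ divides $j$, the offset is uniform on $[0,\zeta|F_u|]$, independently across nodes. Otherwise it is zero. In both cases the children's frames fit inside $F_u$.

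Call $u$ *matched* if $F_u$ contains a slot of length at least $(1-\eta)^2e^{-\rho h}|F_u|$.

Fix a path from a root to a firm of depth $D$. For $0\le k<M$, let $u$ and $v$ be its nodes at depths $kL$ and $(k+1)L$. Condition on the offsets drawn at depths below $kL$. These determine all frames down to depth $kL$. The left endpoint of $F_v$ is then uniform on a subinterval of $[0,1]$ of length

$$\zeta|F_u|\ge B\theta^L|F_u|\ge B|F_v| .$$

By Lemma A.1(b), $v$ is matched with conditional probability at least $\pi$. Therefore

$$\Pr(\text{no node on the path is matched})\le(1-\pi)^M.\tag{10}$$

*Step 3: a network for $H$.* On each path from a root to a leaf, *select* the first matched node, or the leaf if there is none. The selected nodes form an antichain, and their blocks $I_u$ partition $H$. For each selected $u$, let $J_u$ be a longest slot in $F_u$. These slots have disjoint interiors and occur in the same order as the blocks.

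Attach an equilibrium network for $I_u$ at $J_u$. At each slot that is a strict ancestor of some $J_u$, place a firm that performs no tasks and uses the slot's technique to assemble the blocks attached below it. The result is a network for $H$.

Each assembler has in-house cost at most $g$. The quantities at the strict ancestors of $J_u$ sum to at most $|J_u|^{-1/\rho}/(\beta-1)$. Hence, for every realization of the offsets,

$$P(H)\le\sum_{u\text{ selected}}|J_u|^{-1/\rho}\Big(P(I_u)+\frac g{\beta-1}\Big).\tag{11}$$

*Step 4: expected cost.* Consider the terms of (11) that come from $T_i$. By Lemma A.1(a), every selected node satisfies

$$|J_u|\ge r(1-\eta)\eta(K+1)^{-D}\mu_i .$$

At most $(K+1)^D$ nodes are selected. So the stubs and all terms involving $g$ contribute at most $C\mu_i^{-1/\rho}\Gamma(H_i)$, where $C$ depends only on $\mathscr A$ and $\varepsilon$.

A firm has $|F_u|\ge(1-\eta)^2\mu_iy_u^{-\rho}$. If it is selected and matched, then

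$$|J_u|^{-1/\rho}\le(1-\eta)^{-4/\rho}e^h\mu_i^{-1/\rho}y_u .$$

By Lemma 3.1, these firms contribute at most $(1-\eta)^{-4/\rho}e^h\mu_i^{-1/\rho}P(H_i)$.

A selected firm that is not matched has depth $D$ and satisfies

$$|J_u|^{-1/\rho}\le(1-\eta)^{-2/\rho}r^{-1/\rho}\mu_i^{-1/\rho}y_u .$$

By (10), each firm of depth $D$ is of this kind with probability at most $(1-\pi)^M$. By Lemma 3.1 and the choice of $M$, the expected contribution of these firms is at most $(1-\eta)^{-2/\rho}\eta\,\mu_i^{-1/\rho}P(H_i)$.

Taking expectations in (11) now gives

$$P(H)\le\sum_i\mu_i^{-1/\rho}V_i,\qquad V_i:=e^{h+\varepsilon}P(H_i)+C\,\Gamma(H_i).$$

With $\mu_i=V_i^q/\sum_jV_j^q$, the right-hand side equals $(\sum_iV_i^q)^{1/q}$. ∎

### A.2. Proofs for Section 3

*Proof of Theorem 3.2.* Rescaling $c$, we may assume $P(I)=1$. Take any sequence of economies, divisions and equilibrium networks with $\Gamma(I)\to0$. All the numbers $P(S_i)$ and $E_i$ lie in $[0,1]$. Passing to a subsequence, let $P(S_i)\to p_i$ and $E_i\to\bar E_i$, so that $\sum_i\bar E_i\le1$. It suffices to show that

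$$e^{-qh}\le\sum_ip_i^q\le e^{qh},\tag{12}$$

and that $\bar E_i=p_i^q$ when $h=0$.

Applying Theorem A.2 to the nonempty sectors gives $1\le e^{q(h+\varepsilon)}\sum_ip_i^q$ for every $\varepsilon>0$. This proves the first inequality in (12).

For the second, fix a depth $D$. The blocks of the firms at depth $D$ and the in-house blocks of shallower firms partition $I$ into at most $(K+1)^D$ pieces. Let $U_i$ be the set of firms at depth $D$ with $I_u\subset S_i$, and put $\ell_i=\sum_{u\in U_i}y_u^{-\rho}$. Lemma 3.1 gives

$$\sum_i\ell_i\le1,\qquad\sum_{u\in U_i}P(I_u)^q\le E_i^q\,\ell_i^{1-q}.$$

Intersecting the pieces with $S_i$ partitions that sector into three kinds of blocks:

- the blocks $I_u$ with $u\in U_i$;
- at most two parts of other blocks of depth $D$, each with price at most $\beta^{-D}$;
- parts of in-house blocks, each with price at most $\Gamma(I)$.

All of them have granularity at most $\Gamma(I)$. Theorem A.2 and the inequality $(x+x')^q\le x^q+x'^q$ yield

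$$P(S_i)^q\le e^{q(h+\varepsilon)}\big(E_i^q\ell_i^{1-q}+2\beta^{-qD}\big)+C'\,\Gamma(I)^q,$$

where $C'$ depends only on $\mathscr A$, $\varepsilon$ and $D$.

Pass to the limit along the sequence, then let $\varepsilon\to0$, and then let $D\to\infty$, taking subsequences so that the vectors $(\ell_i)$ converge. We obtain $\bar\ell_i\ge0$ with $\sum_i\bar\ell_i\le1$ and

$$p_i^q\le e^{qh}\,\bar E_i^{\,q}\,\bar\ell_i^{\,1-q}\le e^{qh}\big(q\bar E_i+(1-q)\bar\ell_i\big).\tag{13}$$

Summing over $i$ completes the proof of (12). If $h=0$, then $\sum_ip_i^q=1$, so equality holds throughout (13) for every $i$. Equality in the arithmetic–geometric mean inequality forces $\bar E_i=\bar\ell_i=p_i^q$. ∎

*Proof of Proposition 3.3.* The monotonicity claims follow directly from (2).

Call $\omega$ a *share vector* at $b$ if $\omega_i=a_i^{-\rho}$ for an efficient $a\in\mathscr A_b$, where $\rho$ solves (2) for $\mathscr A_b$. If the span is positive, the nonzero entries of $\omega$ have the form $x^{n_i}$ with positive integers $n_i$, and $x$ is determined by $\sum_ix^{n_i}=1$. There are only countably many such vectors. It therefore suffices to show that the set of $b$ with a given share vector lies in a hyperplane.

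Let $\omega$ be a share vector at both $b$ and $b'$, with roots $\rho$ and $\rho'$. On the support of $\omega$, put

$$d_i=b_i'-b_i+(1/\rho'-1/\rho)\log\omega_i .$$

The technique with entries $e^{b_i'-b_i}\omega_i^{-1/\rho}$ belongs to $\mathscr A_{b'}$. So (2) gives $\sum_i\omega_ie^{-\rho'd_i}\le1$. By symmetry, $\sum_i\omega_ie^{\rho d_i}\le1$.

Jensen's inequality applied to both sums shows that $\sum_i\omega_id_i=0$. Its equality case then gives $d_i=0$ on the support. Taking two indices $i\ne j$ in the support, we conclude that $b_i/\log\omega_i-b_j/\log\omega_j$ has the same value at $b$ and $b'$. ∎

*Proof of Proposition 3.4.* Let $c(\emptyset,k)=0$ and $c(\{j\},0)=w_j$, and let $c=\infty$ otherwise. Each task is then performed by its own terminal firm, and (4) gives $P(J)^q\ge\sum_{j\in J}w_j^q$ for every block $J$.

Form the complete tree of depth $D$ that uses one efficient technique throughout. Let $x_j$ be the quantities at its leaves, in order, so that $\sum_jx_j^{-\rho}=1$. Sector $S_1$ has one task for each leaf, with $w_j=x_j^{-1-\rho}$. The tree attains the lower bound, so $P(S_1)=1$. Sector $S_2$ is a copy with all costs multiplied by $t>0$, so $P(S_2)=t$. With $I=S_1\cup S_2$,

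$$P(I)\ge P_0:=(1+t^q)^{1/q},\qquad\Gamma(I)\le\max_jw_j\to0\quad\text{as }D\to\infty .$$

Choose $t$ so that neither $\log P_0$ nor $\log(P_0/t)$ lies in $(1+\rho)h\mathbb Z$. This excludes only countably many values.

Suppose that $P(I)\to P_0$ along a subsequence. Let $y_j$ be the quantity of task $j$ in an equilibrium network for $I$. Put

$$\ell_j=y_j^{-\rho},\qquad z_j=y_j^{1+\rho}w_j/P(I),\qquad\varphi(z)=qz+1-q-z^q .$$

The function $\varphi$ is nonnegative, and it is bounded away from zero outside any neighborhood of $1$. Since $\sum_j\ell_jz_j=1$ and $\sum_j\ell_jz_j^q=(P_0/P(I))^q$,

$$\sum_j\ell_j\varphi(z_j)+(1-q)\Big(1-\sum_j\ell_j\Big)=1-\big(P_0/P(I)\big)^q\to0.\tag{14}$$

Both terms on the left are nonnegative, so both tend to zero.

Because $\mathscr A$ is finite, there is a $\chi>0$ such that every inefficient technique has $\sum_ia_i^{-\rho}\le1-\chi$. The tasks upstream of some assembler with an inefficient technique therefore have total $\ell$-weight at most $(1-\sum_j\ell_j)/\chi$, which tends to zero.

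The other tasks have total weight tending to one and satisfy $\log y_j\in h\mathbb Z$. For them, $\log z_j$ is congruent modulo $(1+\rho)h$ to either $-\log P(I)$ or $-\log(P(I)/t)$. By the choice of $t$, these $z_j$ are eventually bounded away from one, contradicting (14). Hence $\liminf_D P(I)/P_0>1$. ∎

### A.3. Proofs for Section 4

Let $p(n)$ be the price of $n$ tasks when $w\equiv1$. We write $\asymp$ when a ratio is bounded away from zero and infinity.

**Lemma A.3.** *If $\gamma>1/q$, then $p(n)\asymp n^{1/q}$.*

*Proof.* Divide $[0,1]$ into $n$ equal intervals. By Lemma A.1(a), each contains a slot of length at least $r/n$. Placing one task at each of these slots gives $p(n)\le n(n/r)^{1/\rho}=r^{-1/\rho}n^{1/q}$.

For the lower bound, take an equilibrium network and write $p=p(n)$. The firms with $\beta^i\le y_u<\beta^{i+1}$ form an antichain, so by (3) there are at most $\beta^{(i+1)\rho}$ of them. They satisfy $\sum_u|A_u|^\gamma\le p\beta^{-i}$. Let $t_i$ be the number of tasks they perform. Using $|A_u|\le|A_u|^\gamma$ and Hölder's inequality,

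$$t_i\le\min\Big\{p\beta^{-i},\ \beta^{(i+1)\rho(1-1/\gamma)}(p\beta^{-i})^{1/\gamma}\Big\}\le\beta^\rho p^q\min\{\xi_i^{-1},\xi_i^{\nu}\},$$

where $\xi_i=\beta^i/p^\sigma$ and $\nu=\rho-(1+\rho)/\gamma>0$. Summing two geometric series gives $n=\sum_it_i=O(p^q)$. ∎

*Proof of Proposition 4.1.* Let $\gamma>1/q$. For a fixed profile, Lemma A.3 gives $P(A)\asymp|A|^{1/q}$, uniformly over nonempty blocks and $n$. Hence

$$c(A,0)\le P_n(w)\quad\Longrightarrow\quad|A|=O\big(n^{1/(q\gamma)}\big)=o(n).\tag{15}$$

Since $g=0$, it follows that $\Gamma/P_n(w)\to0$.

Now let $h=0$, and write $\Gamma_k$ for the granularity of $k$ tasks when $w\equiv1$. Theorem A.2, applied to $N$ blocks of $k$ tasks, gives

$$p(Nk)\le N^{1/q}\big(e^\varepsilon p(k)+C\Gamma_k\big).$$

Because $p$ is nondecreasing,

$$\limsup_{n\to\infty}\frac{p(n)}{n^{1/q}}\le\frac{e^\varepsilon p(k)+C\Gamma_k}{k^{1/q}} .$$

Take the lower limit in $k$ and let $\varepsilon\to0$. This shows that $p(n)/n^{1/q}$ has a limit $\kappa$, which is positive and finite by Lemma A.3.

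If $w$ is a step function, take its steps as sectors. A sector with $n_i$ tasks and value $w_i$ has price $w_ip(n_i)$, so (8) follows from Theorem 3.2. Both sides of (8) are monotone and homogeneous of degree one in $w$. The formula therefore extends to all cost profiles by uniform approximation.

Finally, let $\gamma<1/q$. If $p(2n)/(2^{1/q}p(n))\to1$, then $p(2^j)=2^{j/q+o(j)}$. This contradicts $p(n)\le n^\gamma$. ∎

*Proof of Proposition 4.2.* Note that $K^{1/q}=\beta K$ and $(\beta K)^\sigma=\beta$.

*Identical tasks.* A network allocates integers $v_u\ge0$ to the nodes of the infinite $K$-ary tree, at cost $\sum_u\beta^{\operatorname{depth}(u)}v_u^\gamma$. Every allocation with total $n$ is feasible. Thus $p(n)$ is the sum of the $n$ smallest marginal costs $\beta^{\operatorname{depth}(u)}(v^\gamma-(v-1)^\gamma)$, over nodes $u$ and integers $v\ge1$. Its linear interpolation, also denoted by $p$, is therefore convex.

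Buying equal blocks from $K$ suppliers gives $p(Kx)\le\beta Kp(x)$ for integer $x$. The inequality extends to real $x\ge0$, because between integers the left side is convex and the right side is linear. So $(\beta K)^{-D}p(K^Dx)$ decreases in $D$ to a convex function $f$ with

$$f\le p,\qquad f(Kx)=\beta Kf(x),\qquad f(x)\asymp x^{1/q}.$$

By Dini's theorem the convergence is uniform on $[1,K]$. Hence $p(x)/f(x)\to1$ as $x\to\infty$.

For $\lambda>0$, define

$$\Psi(\lambda)=\min_{x>0}\frac{f(x)+\lambda}{x}.$$

This function is positive and concave, and $\Psi(\beta K\lambda)=\beta\Psi(\lambda)$. Thus $\Psi(\lambda)=\lambda^\sigma\psi(\log\lambda)$, with $\psi$ positive, continuous and of period $\log(\beta K)$. The right-hand side of (9) is $Q_n$, where

$$Q_t:=\max_{\lambda>0}\Big\{t\int_0^1w\,\Psi(\lambda/w)\,dx-\lambda\Big\}.$$

As a function of $t>0$, $Q_t$ is positive and convex, and $Q_{Kt}=\beta KQ_t$. So $Q_{t'}/Q_t\to1$ uniformly as $t'/t\to1$. The same holds for $f$.

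Both $Q_n$ and $P_n$ are monotone and homogeneous of degree one in $w$. It therefore suffices to treat a step function, with values $w_i$ on intervals of lengths $\alpha_i>0$. Sector $i$ then has $n_i\sim\alpha_in$ tasks.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and consider the at most $K^D$ firms at depth $D$ in an equilibrium network. By (15), shallower firms perform $o(n)$ tasks. A firm of depth $D$ has price at most $\beta^{-D}P_n(w)$, so its block has $O(\beta^{-qD}n)$ tasks. Each sector boundary is crossed by at most one such block. Hence, if $D$ is large and then $n$ is large, the blocks of depth $D$ contained in sector $i$ cover at least $(1-\varepsilon)\alpha_in$ tasks.

For every $\lambda>0$, such a block with $x$ tasks contributes

$$\beta^Dw_ip(x)\ \ge\ K^{-D}w_if(K^Dx)\ \ge\ x\,w_i\Psi(\lambda/w_i)-\lambda K^{-D}$$

to the cost of the network. Summing over these blocks and maximizing over $\lambda$ gives $P_n(w)\ge Q_{(1-\varepsilon)n}$. Therefore $\liminf_nP_n(w)/Q_n\ge1$.

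*Upper bound.* The map $\ell\mapsto\ell f(x/\ell)$ is convex, so Lagrangian duality gives

$$Q_n=\min\Big\{\sum_iw_i\ell_if(\alpha_in/\ell_i):\ \ell_i>0,\ \sum_i\ell_i\le1\Big\}.$$

Since $\ell f(x/\ell)\asymp x^{1/q}\ell^{-1/\rho}$, the minimizers $\ell_i$ are bounded away from zero, uniformly in $n$.

For large $D$, give sector $i$ a run of $N_i=\lfloor\ell_iK^D\rfloor$ consecutive positions at depth $D$, below a tree of firms that only assemble. Divide its tasks among these positions as equally as possible. With $\ell_i'=N_iK^{-D}$, the cost is

$$\beta^D\sum_iw_iN_i\,p(n_i/N_i)\ \sim\ \sum_iw_i\ell_i'f(\alpha_in/\ell_i').$$

As $D\to\infty$, we have $\ell_i'/\ell_i\to1$ uniformly in $n$. Hence $\limsup_nP_n(w)/Q_n\le1$. ∎
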